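# Interval Predictors of Minimal Empirical Width: a Tight Assessment of Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies interval predictors that have the smallest average width on the same observations they are required to cover. The reliability theorem of Calafiore and Campi, and its later sharp form, need a size criterion that is fixed before the data are seen. We remove this hypothesis. For their model class of order $n$, we show that $O((n\ln\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ independent and identically distributed (i.i.d.) observations give reliability $1-\epsilon$ with confidence $1-\delta$, whatever their distribution. Earlier bounds that apply to this predictor have $\ln(1/\epsilon)$ in place of $\ln\ln(1/\epsilon)$. We also prove a matching lower bound, which shows that the classical guarantees fail when the criterion is estimated from the data. The upper bound extends to box-shaped, ellipsoidal and general convex algebraic models.

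**Keywords:** Interval prediction, Scenario optimization, Sample complexity, Data-dependent objectives.

## 1 Introduction

Does an interval predictor remain reliable if the data it must cover are also used to measure its size? Calafiore and Campi [6] consider intervals with center $\varphi^T\theta$ and half-width $\gamma+r\|\varphi\|$, where $\varphi\in\mathbb R^n$ is a regression vector. Among the models that cover $N$ i.i.d. observations, they select one that minimizes $\gamma+\alpha r$. Their main theorem says that, for a fixed $\alpha$, the reliability is below $1-\epsilon$ with probability at most $(n+2)/(\epsilon(N+1))$. The theory of Campi and Garatti [8] (see also [7]) reduces this probability to

$$\sum_{i=0}^{n+1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}, \tag{1}$$

so that $O((n+\ln(1/\delta))/\epsilon)$ observations suffice. Fully supported convex programs attain (1).

We therefore turn to the hypothesis that $\alpha$ is fixed. As noted in [6], the criterion measures the mean width when $\alpha=E\|\varphi\|$. This value depends on the unknown distribution, and its natural substitute is

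$$\hat\alpha=\frac1N\sum_{k=1}^N\|\varphi(k)\|. \tag{2}$$

The same issue arises for the box-shaped models of [11], which also minimize an average spread.

With (2), a new observation may change the optimal model even if the model already covers it. This violates the stability property behind (1) and its generalizations [4], [5], [9]. The applicable results are the Vapnik–Chervonenkis (VC) bound [3] and the feasibility bounds for sample average approximation of Chen and Luedtke [10] and Lam and Li [16]. To our knowledge, the best sample size available from these results has order $(n\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$. The binomial bound of Liu [17] requires the constraints to form finitely many nested families, which is not the case here.

We prove that the correct order is

$$\frac1\epsilon\Big(n\ln\ln\frac1\epsilon+\ln\frac1\delta\Big). \tag{3}$$

Section 3 gives the upper bound, which remains doubly logarithmic in $1/\epsilon$ when several weights are estimated. Section 4 gives the lower bound, within the model class of [6], for $n\ge9$ and small $\epsilon\le(\ln n)^{-4}$.

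The proofs use several earlier ideas. The reduction to few constraints by Helly's theorem follows [6]. Splitting the sample so that these constraints lie on one side is an idea of [4], and VC bounds restricted to an independently chosen region are used in [12]. Our treatment of the split is inspired by one-way communication complexity [15]. The lower bound uses a polytope with an exponentially large planar projection, in the spirit of [1]. The new ingredients are Theorem 4 and the encoding of unobserved outcomes in the digits of $\hat\alpha$.

## 2 Interval predictors and empirical size

An observation is a pair $x=(\varphi,y)\in\mathbb R^n\times\mathbb R$. A class of interval predictor models (IPMs) is a family of interval-valued maps $\mathcal I_\vartheta(\varphi)$, with $\vartheta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. We assume that every set

$$\mathcal X_x=\{\vartheta\in\Theta:\ y\in\mathcal I_\vartheta(\varphi)\}$$

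is closed and convex. The *violation set* of $\vartheta$ is $V(\vartheta)=\{x:y\notin\mathcal I_\vartheta(\varphi)\}$. We write $\mathcal V$ for the family consisting of these sets and the empty set. The size of a model at $x$ is measured by a given linear function $c(x)^T\vartheta$.

A *linear* class has the form

$$\mathcal I_\vartheta(\varphi)=[\varphi^T\theta-\psi(\varphi)^Tw,\ \varphi^T\theta+\psi(\varphi)^Tw],\qquad \vartheta=(\theta,w)\in\mathbb R^n\times\mathbb R^m_+,$$

where $\psi(\varphi)\in\mathbb R^m_+$, $\psi_1\equiv1$ and $c(x)\in\{0\}\times\mathbb R_+^m$. Here $d=n+m$. The *spherical* class of [6] has $\psi=(1,\|\varphi\|)$ and $w=(\gamma,r)$. Box-shaped models have $\psi=(1,|\varphi_1|,\dots,|\varphi_n|)$.

More generally, a class is *algebraic of complexity* $\Delta\ge2$ if $\Theta$ and each $\mathcal X_x$ are Boolean combinations of at most $\Delta$ polynomial inequalities in $\vartheta$, each of degree at most $\Delta$. The coefficients may depend on $x$ in any way.

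### 2.1 Model construction

For a finite batch $B$ of observations and a vector $s\in\mathbb R^d$, consider the problem

$$\text{minimize } s^T\vartheta\quad\text{subject to}\quad\vartheta\in\Theta,\quad \vartheta\in\mathcal X_x\ \text{ for all }x\in B .$$

If the minimum is attained, let $\vartheta(B,s)$ be the unique minimizer of least Euclidean norm. Write $c(B)=\sum_{x\in B}c(x)$, counting repetitions.

**Definition 1.** *Given $D_N=\{x(k)\}_{k=1}^N$, the* empirical IPM *$\hat{\mathcal I}_N$ is the model with parameter $\vartheta(D_N,c(D_N))$.*

For a linear class the empirical IPM always exists. In the spherical class, the choice $c(x)^T\vartheta=\gamma+\alpha r$ gives the predictor of [6]. The choice $c(x)^T\vartheta=\gamma+r\|\varphi\|$ gives the predictor of minimal empirical width, which solves

$$\text{minimize }\gamma+\hat\alpha r\quad\text{subject to}\quad r,\gamma\ge0,\quad |y(k)-\varphi(k)^T\theta|\le\gamma+r\|\varphi(k)\|,\quad k\le N. \tag{4}$$

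As is customary, all events considered are assumed measurable. The letter $C$ denotes absolute constants.

## 3 Reliability of empirical IPMs for i.i.d. observations

Let the observations be i.i.d. with an arbitrary law $P$.

**Definition 2.** *The* reliability *of a model is $R(\mathcal I_\vartheta)=1-P(V(\vartheta))$.*

Our main result is the following.

**Theorem 1.** *For a linear class, every $N\ge4d$ and every $\epsilon\in(0,1)$,*

$$\mathrm{Prob}\{R(\hat{\mathcal I}_N)<1-\epsilon\}\le\Big(60\sqrt m\,\ln\frac{60N}{d}\Big)^{5d}e^{-\epsilon N/120}. \tag{5}$$

*In particular, for $\epsilon\le1/16$ and $\delta\in(0,1)$, we have $\mathrm{Prob}\{R(\hat{\mathcal I}_N)\ge1-\epsilon\}\ge1-\delta$ whenever*

$$N\ge\frac C\epsilon\Big(d\ln\big(m\ln\tfrac1\epsilon\big)+\ln\tfrac1\delta\Big). \tag{6}$$

For problem (4) we have $m=2$ and $d=n+2$, so (6) has the order (3).

**Proof.** We split the data into two halves, one of which contains all the constraints needed to determine the model. The other half then influences the model only through a sum of cost vectors. Theorem 4 in the Appendix shows that such a sum is unlikely to steer the model to a large violation set that avoids both halves.

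*Step 1: splitting.* This step applies to any class of Section 2. Let $\nu\ge d$ bound the VC dimension of $\mathcal V$. Define

$$V(B,s)=V\big(\vartheta(B,s+c(B))\big),$$

with $V(B,s)=\emptyset$ if the minimizer does not exist. Here $s$ ranges over a subspace that contains all the vectors $c(x)$. The set $V(B,s)$ contains no point of $B$.

Independently of the data, choose $\lceil N/2\rceil$ indices uniformly at random. Let $B$ be the corresponding observations and $A$ the remaining ones. Then $A$ and $B$ are independent i.i.d. samples, each of size at least $N/3$.

By Lemma 1, at most $d$ observations determine $\hat{\mathcal I}_N$ once the cost vector $c(D_N)$ is given. Conditionally on the data, they all fall in $B$ with probability at least $((N/2-d)/N)^d\ge4^{-d}$. In that case the violation set of $\hat{\mathcal I}_N$ equals $V(B,c(A))$, and it contains no point of $A$.

Suppose that an integer $L\ge1$ and a number $\nu'\ge1$ satisfy the following condition.

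**(H)** For any batches $B_1,\dots,B_j$ of size $\lceil N/2\rceil$, with $j\le L$, the family $\{\bigcup_{i\le j}V(B_i,s)\}_s$ has VC dimension at most $\nu'$. Moreover, $\nu'\ln(60/\epsilon)\le\nu L$.

Theorem 4, applied with $h=N/3$, then gives

$$\mathrm{Prob}\{\hat{\mathcal I}_N\text{ exists},\ R(\hat{\mathcal I}_N)<1-\epsilon\}\le4^d\cdot6(131L)^{\nu/2}e^{-\epsilon N/120}\le6(2100L)^{\nu/2}e^{-\epsilon N/120}. \tag{7}$$

*Step 2: verification of (H).* For a linear class, the trace of $V(\vartheta)$ on $k$ points is determined by the position of $\vartheta$ relative to $2k$ half-spaces. There are at most $\sum_{i\le d}\binom{2k}i$ such traces. For $k=5d$ this is at most $(10e)^d<2^k-1$, so we may take $\nu=5d$.

The feasible set of a batch $B_i$ is a nonempty polyhedron defined by at most $3N$ inequalities. Each nonempty face is obtained by turning at most $d$ of them into equalities. Hence there are at most $M=(3eN/d)^d$ such faces. Call their least-norm points *candidates*.

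Let $s\in\{0\}\times\mathbb R^m$. The minimizer exists exactly when $s+c(B_i)$ has no negative entry. In that case it is the candidate of least norm among those of least cost. Thus $V(B_i,s)$ is determined by the signs of the $m$ cost entries and of the cost differences between candidates. These are at most $M^2$ affine functions of $s$.

Any $T$ affine functions on $\mathbb R^m$ have at most $(2T+1)^m$ sign patterns. The family in (H) therefore has at most $(3LM^2)^m$ members.

We may assume $\epsilon\ge d/N$, since otherwise (5) is trivial. Put

$$\ell=\ln(60N/d),\qquad L=\lceil m\ell^2\rceil .$$

Since $\ell\ge\ln240$, we have $\ln(3L)\le d\ell$. Also $\ln M\le d\ell$. The VC dimension in (H) is thus at most

$$m\log_2(3LM^2)\le5md\ell=:\nu'.$$

Finally, $\nu'\ln(60/\epsilon)\le5md\ell^2\le\nu L$, so (H) holds. Substituting $L\le1.04\,m\ell^2$ in (7), and using $d\ge2$, gives (5).

*Step 3: sample size.* Let $t=\epsilon N/d\ge1$. Then $\ell\le(1+\ln(60t))\ln(1/\epsilon)$. For $t$ above an absolute constant,

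$$5\ln\big(60(1+\ln(60t))\big)\le t/240 .$$

The right side of (5) is then at most $(m\ln(1/\epsilon))^{5d}e^{-\epsilon N/240}$. Since $\ln\ln(1/\epsilon)\ge1$, condition (6) makes $t$ large enough and makes this quantity at most $\delta$. □

Step 2 used the fact that a linear program has finitely many possible solutions as its cost varies. The next result covers classes whose solution moves continuously with the cost.

**Theorem 2.** *Consider an algebraic class of complexity $\Delta$, and let $\nu\ge d$ bound the VC dimension of $\mathcal V$. For every $N\ge4d$ and $\epsilon\in(0,1)$,*

$$\mathrm{Prob}\{\hat{\mathcal I}_N\text{ exists},\ R(\hat{\mathcal I}_N)<1-\epsilon\}\le\big(Cd\ln(\Delta N)\big)^{2\nu}e^{-\epsilon N/120}.$$

**Proof.** We use two published facts.

- Consider a formula with two blocks of $d$ quantified real variables and $d$ free variables, involving $\sigma$ polynomials of degree at most $\Delta$. It is equivalent to a quantifier-free formula involving $(\sigma\Delta)^{O(d^3)}$ polynomials of degree $\Delta^{O(d^2)}$ [2].
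- Any $T\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(CTD/d)^d$ sign patterns [19].

Fix the batches in (H) and $k$ test points. By Lemma 1, $\vartheta(B_i,s+c(B_i))$ exists exactly when, for some $I\subseteq B_i$ with $|I|\le d$, the point $\vartheta(I,s+c(B_i))$ exists and covers $B_i$. The two points then coincide.

The trace of $\bigcup_iV(B_i,s)$ on the test points is therefore determined by statements of two kinds:

- $\vartheta(I,s+c(B_i))$ exists;
- it exists and belongs to $\mathcal X_x$, where $x$ is a point of $B_i$ or a test point.

There are at most $L(N+1)^d(N+k+1)$ such statements. Each is a formula of the form $\exists\vartheta\,\forall\vartheta'$ that compares the cost and norm of two feasible points. It involves $O(d\Delta)$ polynomials of degree at most $\Delta$. If the test points are shattered, the two facts give

$$2^k\le\Big(L(N+1)^d(N+k+1)(d\Delta)^{O(d^3)}\Big)^d,$$

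and hence $k\le Cd^4\ln(\Delta LN)$.

We may assume $\epsilon\ge1/N$. Then (H) holds with $L=\lceil C'd^4\ln^2(\Delta N)\rceil$ for a large absolute constant $C'$, and (7) proves the claim. □

An example is the ellipsoidal class (see [7]), with half-width $\gamma+\sqrt{\varphi^TS\varphi}$ and $S\succeq0$, under the size function $\gamma+\varphi^TS\varphi$. Violation is decided by four polynomials of degree at most two, so $\nu=O(d)$ by [19], and $\Delta=O(n)$. With confidence $1-\delta$, its probability of misprediction is therefore $O((d\ln(d\ln N)+\ln(1/\delta))/N)$.

The constants above are not optimized. The improvement over the VC bound is in the order of growth, and the VC bound is numerically smaller at ordinary sample sizes. For a fixed $\alpha$, (1) remains the bound to use.

## 4 Optimality of the reliability bound

We now show that the iterated logarithm is needed already for problem (4), where only one weight is estimated.

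**Theorem 3.** *There is an absolute constant $K_0$ with the following property. If $n\ge9$ and $N/n\ge\max\{K_0,(\ln n)^4\}$, then there is a finitely supported law $P$ for which the solution of (4) satisfies*

$$\mathrm{Prob}\Big\{1-R(\hat{\mathcal I}_N)>\frac{n\ln\ln(N/n)}{50N}\Big\}\ge0.9 .$$

**Proof.** The law will contain about $n/4$ groups of rare atoms. Their regressor norms are chosen so that the digits of $\hat\alpha$ record how often each atom was observed. Further atoms force the linear program to read these digits and to leave uncovered an unobserved atom in most groups.

*Step 1: the code.* Let $K=N/n$. Asymptotic notation refers to $K\to\infty$ and is uniform in $n$. Note that $\ln N\le K^{1/4}+\ln K$. Set

$$g=\Big\lfloor\frac{n-5}4\Big\rfloor,\quad G=g+1,\quad H=\lfloor(\ln K)^{2/3}\rfloor,\quad Q=\lceil\ln K\rceil,\quad\lambda=\tfrac12\ln\ln K,$$

$$J=2Q^H\lceil\ln N\rceil,\qquad b_j=(2J)^{j-1},\qquad\omega_l=Q^H+Q^{l-1}\quad(1\le l\le H).$$

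Then $g\ge n/12$, $4G+1\le n$ and $J\le K^{1/4+o(1)}$.

For an integer $0\le u<Q^{H+1}$, let $f(u)$ be the least $l\in\{1,\dots,H\}$ for which the coefficient of $Q^{l-1}$ in the base-$Q$ expansion of $u$ is zero. Put $f(u)=0$ if there is no such $l$, or if $u\ge Q^{H+1}$.

Suppose $u=\sum_lN_l\omega_l$ with nonnegative integers $N_l$. Then $u<Q^{H+1}$ exactly when $\sum_lN_l<Q$, and in that case the $N_l$ are the lowest $H$ digits of $u$. Consequently:

- if $f(u)=l\ne0$, then $N_l=0$;
- if $\sum_lN_l<Q$ and some $N_l$ is zero, then $f(u)\ne0$.

*Step 2: the law.* Let $\Pi\subset\mathbb R^{4G}$ be the polytope of Lemma 3 for this $f$, with coordinates $v=(t_j,q_j,p_j,p_j')_{j\le G}$. Write it as $\{v:h_i(v)\le0,\ i\le S\}$, where the $h_i$ are affine and $S\le nK^{1/2+o(1)}$. Define

$$\rho(v)=r_0-2Nb_Gt_G,\qquad W_a(v)=w_0+\sum_jq_j+(a-1)\rho(v),$$

where the constants $r_0,w_0$ are chosen below.

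By Hoffman's theorem [14], the distance from $v$ to $\Pi$ is at most a constant times $\max_i\max\{h_i(v),0\}$. Hence there is $\Lambda>0$, independent of $r_0$ and $w_0$, such that for all $\sigma\ge0$ and $a\in[1,2]$,

$$\max_i\Lambda h_i(v)\le\sigma\quad\Longrightarrow\quad W_a(v)\ge\min_\Pi W_a-\sigma/4. \tag{8}$$

Given an affine function $F(v)=\beta^Tv+\beta_0$ and $a\in[1,2]$, define two observations $x^\pm(F,a)$ by

$$\varphi=\big(\mp\sqrt{a^2-\zeta^2\|\beta\|^2},\ -\zeta\beta,\ 0,\dots,0\big)\in\mathbb R^n,\qquad y=\beta_0 .$$

Here $\zeta>0$ is small enough that the square root is positive for the finitely many functions used below. Write $\theta=(\theta_0,v/\zeta,\theta')$. For these observations,

$$\|\varphi\|=a,\qquad y-\varphi^T\theta=F(v)\pm\theta_0\sqrt{a^2-\zeta^2\|\beta\|^2}.$$

The law $P$ has two kinds of atoms.

- The *structural* atoms are $x^\pm(W_1,1)$, $x^\pm(W_2,2)$ and $x^\pm(W_1+\Lambda h_i,1)$ for $i\le S$. Each receives mass $2\ln N/N$.
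- The *rare* atoms, indexed by $j\le g$ and $l\le H$, are
$$x_{jl}=x^+\big(W_{a_{jl}}+\tfrac12-(p_j'-2lp_j+l^2),\ a_{jl}\big),\qquad a_{jl}=1+\omega_lb_j/b_G\in(1,3/2].$$
Each receives mass $\lambda/N$.

These masses sum to at most $K^{-1/4+o(1)}$. The remaining mass is added to $x^+(W_1,1)$. Choose $r_0$ so that $\rho\ge0$ on $\Pi$. Then choose $w_0$ so that $W_0$ and all the functions defining the atoms are nonnegative on $\Pi$.

*Step 3: a typical sample.* Let $N_{jl}$ count the occurrences of $x_{jl}$, and put $u_j=\sum_lN_{jl}\omega_l$ for $j\le g$. Let $u_G$ count the observations with $\|\varphi\|=2$. Each of the following events has probability $1-o(1)$.

(a) *Every structural atom occurs.* The failure probability is at most $(2S+4)N^{-2}$.

(b) *All $u_j$ are smaller than $J$.* For $j\le g$, the inequality $u_j\ge J$ implies $\sum_lN_{jl}\ge\ln N$. This has probability at most $(eH\lambda/\ln N)^{\ln N}\le N^{-2}$ for each $j$. For $j=G$, Markov's inequality gives the bound $4\ln N/J=o(1)$.

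(c) *At least $g/2$ indices $j\le g$ have $f(u_j)\ne0$.* A given rare atom is absent with probability $\pi=(1-\lambda/N)^N\sim(\ln K)^{-1/2}$. Two absences are negatively correlated, since $(1-2\lambda/N)^N\le\pi^2$. Step 1 and the inequalities of Markov and Chebyshev give

$$\mathrm{Prob}\{f(u_j)=0\}\le\frac{H\lambda}Q+\frac1{H\pi}=o(1).$$

Markov's inequality, applied to the number of such $j$, proves (c).

For $K_0$ large, the three events hold together with probability at least $0.9$. Assume that they do, and put $T=\sum_{j\le G}u_jb_j$. Then $0<T<Jb_G$, and summing the regressor norms gives

$$\hat\alpha=1+\frac T{Nb_G}\in(1,3/2].$$

*Step 4: the optimal model.* Up to an additive constant, $W_{\hat\alpha}(v)$ equals $\sum_jq_j-2Tt_G$. By Lemma 3 it has a unique minimizer $v^*$ on $\Pi$, at which $p_j=f(u_j)$ and $p_j'=f(u_j)^2$. Consider the model

$$\theta_0=0,\qquad v=v^*,\qquad r=\rho(v^*),\qquad\gamma=W_0(v^*). \tag{9}$$

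At an atom $x^\pm(F,a)$, its half-width is $W_a(v^*)$ and its residual is $F(v^*)\ge0$. It therefore covers all structural atoms. At $x_{jl}$, the residual minus the half-width is $\frac12-(f(u_j)-l)^2$. So $x_{jl}$ is uncovered exactly when $f(u_j)=l$, and in that case it was not observed. Thus (9) is feasible for (4), with cost $W_{\hat\alpha}(v^*)$.

Now take any feasible point of (4), and put $\sigma_a=\gamma+ar-W_a(v)$, which is affine in $a$. Each structural atom occurs with both signs, so

$$\sigma_1\ge0,\qquad\sigma_2\ge0,\qquad\Lambda h_i(v)\le\sigma_1\quad(i\le S),$$

and $\sigma_1=0$ forces $\theta_0=0$. By (8),

$$\begin{aligned}\gamma+\hat\alpha r&=W_{\hat\alpha}(v)+(2-\hat\alpha)\sigma_1+(\hat\alpha-1)\sigma_2\\&\ge W_{\hat\alpha}(v^*)+\tfrac14\sigma_1+(\hat\alpha-1)\sigma_2 .\end{aligned}$$

Every optimal point therefore has $\sigma_1=\sigma_2=0$. It follows that $v\in\Pi$, then that $v=v^*$, and finally that (9) holds. The coordinates $\theta'$ affect no atom. By (c),

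$$1-R(\hat{\mathcal I}_N)\ge\frac g2\cdot\frac\lambda N\ge\frac{n\ln\ln K}{48N}.\qquad\square$$

Let $N^*(n,\epsilon,\delta)$ be the least integer such that the solution of (4) has reliability at least $1-\epsilon$ with probability at least $1-\delta$, for every $P$ and every $N\ge N^*$.

**Corollary 1.** *There is an absolute constant $\epsilon_0>0$ such that, for $n\ge9$, $\epsilon\le\min\{\epsilon_0,(\ln n)^{-4}\}$ and $\delta\le1/2$, the quantity $N^*(n,\epsilon,\delta)$ is bounded above and below by absolute positive multiples of (3).*

**Proof.** The upper bound is (6).

For the first term of the lower bound, take $N=\lfloor n\ln\ln(1/\epsilon)/(50\epsilon)\rfloor$. If $\epsilon_0$ is small, then $N/n\ge1/\epsilon$ and Theorem 3 applies. It gives $R<1-\epsilon$ with probability at least $0.9$, so $N^*>N$.

For the second term, let $\varphi=0$, and let $y$ equal $1$ with probability $2\epsilon$ and $0$ otherwise. With probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$ only zeros are observed, and then $R=1-2\epsilon$. Hence $N^*\ge\ln(1/\delta)/(4\epsilon)$. □

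In particular, neither the bound of [6] nor (1) remains valid when $\alpha$ is replaced by $\hat\alpha$, even if the sample size is multiplied by a constant. We do not determine the exact order outside the range of Corollary 1, nor whether the factor $m$ in (6) is needed.

## A Appendix

We first prove three lemmas and then the theorem on which Section 3 rests. The first lemma is a standard variant of the support-constraint theorem of [6].

**Lemma 1.** *If $\vartheta^*=\vartheta(B,s)$ exists, there is $I\subseteq B$ with $|I|\le d$ such that $\vartheta(B',s)=\vartheta^*$ whenever $I\subseteq B'\subseteq B$.*

**Proof.** Let $Z$ consist of the points of $\Theta$ that have smaller cost than $\vartheta^*$, or equal cost and smaller norm. This set is convex and does not meet $\bigcap_{x\in B}\mathcal X_x$. By Helly's theorem, some $d+1$ or fewer of the sets $Z$ and $\mathcal X_x$ have empty intersection. One of them is $Z$, because all the others contain $\vartheta^*$. The remaining ones define $I$. □

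**Lemma 2.** *Let $\mathcal C$ be a family of sets of VC dimension at most $\nu$, where $\nu\ge1$. Let $U$ be a fixed set with $P(U)\le u$, and let $a>0$. The probability that an i.i.d. sample of size at least $h$ avoids some $V\in\mathcal C$ with $P(V\cap U)>a$ is at most*

$$2(24u/a)^\nu e^{-ah/5}.$$

**Proof.** We may assume $a'=a/P(U)<1$. Condition on the number $k$ of sample points in $U$. These points are i.i.d. with law $P(\cdot\mid U)$. For $ka'\ge8$, the double-sampling bound of [3], combined with Sauer's lemma, bounds the conditional probability by

$$2\cdot2^{-a'k/2}\sum_{i\le\nu}\binom{2k}i .$$

For $t\in(0,1]$ the sum is at most $t^{-\nu}e^{2kt}$. Taking $t=a'/24$ gives the bound $2(24/a')^\nu e^{-a'k/4}$. This also holds for $ka'<8$, because it then exceeds one.

Finally, $k$ is binomial and $1-e^{-a'/4}\ge a'/5$. Hence $E[e^{-a'k/4}]\le e^{-hP(U)a'/5}=e^{-ah/5}$. □

The third lemma gives a small linear program that reads the digits of one of its cost coefficients.

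**Lemma 3.** *Let $J\ge2$ and $G\ge1$ be integers, let $b_j=(2J)^{j-1}$, and let $f$ be a real function on $\{0,\dots,J-1\}$. There is a polytope $\Pi\subset\mathbb R^{4G}$, with coordinates $(t_j,q_j,p_j,p_j')_{j\le G}$ and defined by at most $G(4J^2+10)$ inequalities, with the following property. If $T=\sum_ju_jb_j$ with $u_j\in\{0,\dots,J-1\}$, then $\sum_jq_j-2Tt_G$ has a unique minimizer on $\Pi$. At this minimizer, $p_j=f(u_j)$ and $p'_j=f(u_j)^2$ for all $j$.*

**Proof.** Put $\bar\tau_j=(J-1)\sum_{i<j}b_i$, so that $\bar\tau_j<b_j/2$. Let $\Pi_j\subset\mathbb R^5$ be the convex hull of the points

$$\big(\tau,\ \tau+ub_j,\ (\tau+ub_j)^2-\tau^2,\ f(u),\ f(u)^2\big),\qquad u\in\{0,\dots,J-1\},\quad\tau\in[0,\bar\tau_j]. \tag{10}$$

For fixed $u$, the point (10) is affine in $\tau$. Hence $\Pi_j$ has at most $2J$ vertices. By the upper bound theorem [18], a polytope of dimension at most five with $k$ vertices has at most $k^2$ facets. Ten further inequalities suffice to describe its affine hull. Define $\Pi$ by the conditions

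$$(t_{j-1},t_j,q_j,p_j,p'_j)\in\Pi_j\quad(j\le G),\qquad\text{where }t_0=0 .$$

Take a point of $\Pi$, and write its $j$-th five-tuple as the mean of (10) over a random pair $(U_j,\tau_j)$. Let $T_j=\sum_{i\le j}u_ib_i$ and $D_j=(U_j-u_j)b_j$. Telescoping gives

$$\begin{aligned}\sum_jq_j-2Tt_G+T^2&=\sum_jE\big[(\tau_j+U_jb_j-T_j)^2-(\tau_j-T_{j-1})^2\big]\\&=\sum_jE\big[D_j\big(D_j+2(\tau_j-T_{j-1})\big)\big].\end{aligned}$$

Since $|\tau_j-T_{j-1}|<b_j/2$, the last integrand is positive whenever $U_j\ne u_j$. The sum is therefore nonnegative, and it vanishes exactly when $U_j=u_j$ almost surely for every $j$. This forces

$$t_j=T_j,\qquad q_j=T_j^2-T_{j-1}^2,\qquad p_j=f(u_j),\qquad p_j'=f(u_j)^2 .$$

The choice $(U_j,\tau_j)=(u_j,T_{j-1})$ shows that this point belongs to $\Pi$. □

The key theorem concerns a set that is selected by one sample, using a parameter supplied by an independent sample.

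**Theorem 4.** *Let $A$ and $B$ be independent i.i.d. samples from $P$, of fixed sizes at least $h$. Let $\mathcal V$ have VC dimension at most $\nu$. For every batch $B'$ of the size of $B$ and every parameter $s$, let $V(B',s)\in\mathcal V$ be disjoint from $B'$.*

*Let $L\ge1$ be an integer, $\nu,\nu'\ge1$ and $\epsilon\in(0,1)$. Assume that, for any batches $B_1,\dots,B_j$ with $j\le L$, the family $\{\bigcup_{i\le j}V(B_i,s)\}_s$ has VC dimension at most $\nu'$. Assume also that $\nu'\ln(60/\epsilon)\le\nu L$. Then, for every function $s(A)$,*

$$p:=\mathrm{Prob}\big\{P(V(B,s(A)))>\epsilon,\ \ V(B,s(A))\cap A=\emptyset\big\}\le6(131L)^{\nu/2}e^{-\epsilon h/40}.$$

**Proof.** Take $2L$ independent copies $B_1,\dots,B_{2L}$ of $B$, independent of $A$, and put $V_i=V(B_i,s(A))$. Let $\mathcal E$ be the event that every $V_i$ has probability greater than $\epsilon$ and is disjoint from $A$. Conditioning on $A$ and using Jensen's inequality gives

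$$p^{2L}\le\mathrm{Prob}(\mathcal E).$$

On $\mathcal E$, we build an index set $I$, starting from the empty set and writing $U=\bigcup_{i\in I}V_i$. As long as $P(U)\le L\epsilon/2$ and some $i$ has $P(V_i\setminus U)>\epsilon/2$, add such an $i$ to $I$. The procedure stops with $1\le|I|\le L$, in one of two cases:

(a) $P(U)>L\epsilon/2$, and $U$ is disjoint from $A$;

(b) $P(U)\le L\epsilon/2$, and $P(V_i\cap U)>\epsilon/2$ for every $i\notin I$.

Fix one of the at most $4^L$ possible sets $I$, and condition on the batches $(B_i)_{i\in I}$ only. The family

$$\mathcal U=\Big\{\bigcup_{i\in I}V(B_i,s)\Big\}_s$$

is now fixed and has VC dimension at most $\nu'$. The sample $A$ and the batches $B_i$ with $i\notin I$ are still independent i.i.d. samples. We bound the probability that some member of $\mathcal U$ satisfies (a) or (b). Put

$$\kappa=2(48L)^\nu e^{-\epsilon h/20}.$$

Case (a) can occur only if $L\epsilon/2<1$. Lemma 2, applied to $\mathcal U$ on the whole space, then bounds its probability by

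$$2(48/\epsilon)^{\nu'}e^{-L\epsilon h/10}\le2(60/\epsilon)^{\nu'}\kappa^L .$$

For case (b), measure the distance between two sets by the probability of their symmetric difference. Among the members of $\mathcal U$ of probability at most $L\epsilon/2$, take a maximal subfamily whose pairwise distances exceed $\epsilon/4$. Haussler's packing theorem [13] bounds an $\eta$-separated subfamily by $e(\nu'+1)(2e/\eta)^{\nu'}$. Our subfamily therefore has at most $2(60/\epsilon)^{\nu'}$ members.

If (b) holds, some member $U'$ of this subfamily is within $\epsilon/4$ of $U$. Then each $B_i$ with $i\notin I$ avoids a set of $\mathcal V$, namely $V_i$, whose intersection with $U'$ has probability greater than $\epsilon/4$.

For a fixed $U'$, the existence of such a set in $\mathcal V$ depends on $B_i$ alone and does not involve $s$. These events are therefore independent over $i\notin I$. Each has probability at most $\kappa$, by Lemma 2 with $u=L\epsilon/2$ and $a=\epsilon/4$. There are at least $L$ indices outside $I$, so case (b) also has probability at most $2(60/\epsilon)^{\nu'}\kappa^L$.

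Summing over $I$ and using $(60/\epsilon)^{\nu'}\le e^{\nu L}$, we obtain

$$p^{2L}\le4^L\cdot4e^{\nu L}\kappa^L\le(16e^\nu\kappa)^L .$$

Hence $p^2\le32(48eL)^\nu e^{-\epsilon h/20}$, which implies the claim. □
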